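# A Short Completeness Proof for Time-Stamped Claim Logic, with a Corrected Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to give a short proof that the sequent calculus for the Time-Stamped Claim Logic of Rasga, Sernadas, Karafili and Viganò is sound and complete. Both directions rest on one equivalence between the logical rules and the satisfaction clauses. We assume infinitely many agent variables and read the satisfaction clauses without variable capture. We also take two rules in the form that the original proofs require: agent congruence is limited to the subject of the trust relation, and the rule KL keeps its principal claim. With KL as displayed in the arXiv version, and with multiset sequents, completeness is false: $\phi\to\phi$ is underivable for every claim $\phi$. For that form of KL we prove that a sequent is valid exactly when it becomes derivable after each of its assertions is duplicated.

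## 1 Introduction

The aim of this paper is to simplify the proof of the main theorem about Time-Stamped Claim Logic [6]. In this logic, agents state that something did or did not happen at a given time, and a trust relation for each subject is used to settle their disagreements. The theorem says that a sequent is derivable in the Gentzen calculus of the logic if and only if it is valid [6, Propositions 5.3 and 6.8].

The original completeness proof defines Hintikka pairs by seventeen conditions and shows that each such pair has a model. It then develops expansions and their analytical exhausted branches, and checks the seventeen conditions on an open branch. Soundness is a separate rule-by-rule verification.

We start from the observation that the logical rules, read from conclusion to premises, *are* the satisfaction clauses (Proposition 4.3). One direction of this equivalence is their soundness. The other gives a model for any set closed under the rules, so Hintikka conditions need be neither listed nor verified. A closed set is obtained from a single sequence of underivable sequents, with no search tree and no termination argument. No result of [6], and no other completeness theorem, is used.

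The theorem is false if the rules of [6] are taken to the letter, so we must say which statement is proved. The rule AC needs a side condition in order to be sound. The rule KL must keep its principal claim, as it does when it is applied in the completeness proof of [6]; this is automatic if sequents are read as pairs of sets. With these two readings, an infinite supply of agent variables and capture-free satisfaction clauses, we prove the theorem for all sequents of the full language. We also refute completeness for the literal KL and show what remains true for it. All references to [6] are to its arXiv version, and we make no claim about the journal text.

The paper is organized as follows. Sections 2, 3 and 4 present the language, the calculus and the semantics. Soundness is proved in Section 5 and completeness in Section 6. Section 7 treats the literal KL. Section 8 discusses earlier work, and Section 9 concludes.

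## 2 The Language

In this section, we recall the language of [6] and sort its assertions into levels.

**Definition 2.1** Fix pairwise disjoint sets $P$ of propositional symbols, $X_T$ of time variables and $X_A$ of agent variables, where $P$ and $X_T$ are non-empty and $X_A$ is infinite. A *claim* is an expression $t\cdot p$ or $-(t\cdot p)$ with $t\in X_T$ and $p\in P$. ■

We put $--(t\cdot p)=t\cdot p$, so that every claim $\phi$ has an opposite $-\phi$. That $X_A$ is infinite is tacit in [6], where fresh variables are always taken to be available.

**Definition 2.2** Let $a,a'\in X_A$, $t,u\in X_T$ and $p\in P$, and let $\phi,\phi_1,\dots,\phi_n$ be claims. The *assertions* are:

- at level 0, the *atoms* $t\cong u$, $\;a\trianglelefteq_p a'$ and $a:\phi$;
- at level 1, $\forall x.\,x\trianglelefteq_p a$ and $a:\boxdot\phi$;
- at level 2, the claims $\phi$;
- at level 3, the *derived evidence* $a::(\phi_1,\dots,\phi_n/\phi)$. ■

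We write $\trianglelefteq_\phi$ for $\trianglelefteq_p$ when $p$ is the propositional symbol of $\phi$.

## 3 The Calculus

A *sequent* $\Gamma\to\Delta$ is a pair of finite multisets of assertions. We identify it with the multiset of *signed assertions* $\mathsf T\gamma$ for $\gamma\in\Gamma$ and $\mathsf F\delta$ for $\delta\in\Delta$.

We describe a rule by its *principal part* $\Pi$ and its *alternatives* $\Sigma_1\mid\dots\mid\Sigma_k$, where $k\ge0$. It allows the inference
$$
\frac{S,\Pi,\Sigma_1\qquad\cdots\qquad S,\Pi,\Sigma_k}{S,\Pi}
$$
for any sequent $S$. When an alternative is starred, written $[\Sigma_i]^*$, the principal part is deleted from that premise, which is then $S,\Sigma_i$.

**Definition 3.1** The calculus consists of the rules below. Here $\beta$ is an atom, $c$ is any agent variable, and $b$ is a *fresh* agent variable, that is, one distinct from $c$ and absent from the conclusion. In EC, the two claims are both positive or both negative.

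*Atomic rules:*

| Rule | Principal part | Alternatives |
|---|---|---|
| Ax | $\mathsf T\beta,\ \mathsf F\beta$ | none |
| Cut | empty | $\mathsf T\beta\ \mid\ \mathsf F\beta$ |
| ER | $\mathsf F(t\cong t)$ | none |
| ES | $\mathsf T(t\cong u),\ \mathsf F(u\cong t)$ | none |
| ET | $\mathsf T(t\cong u),\ \mathsf T(u\cong v),\ \mathsf F(t\cong v)$ | none |
| EC | $\mathsf T(t\cong u),\ \mathsf T(a:\pm(u\cdot p)),\ \mathsf F(a:\pm(t\cdot p))$ | none |
| AR | $\mathsf F(a\trianglelefteq_p a)$ | none |
| AT | $\mathsf T(a\trianglelefteq_p a'),\ \mathsf T(a'\trianglelefteq_p a''),\ \mathsf F(a\trianglelefteq_p a'')$ | none |
| AC | $\mathsf T(a\trianglelefteq_\phi a'),\ \mathsf T(a'\trianglelefteq_\phi a),\ \mathsf T(a':\phi),\ \mathsf F(a:\phi)$ | none |
| NS | $\mathsf T(a:-\phi)$ | $\mathsf F(a:\phi)$ |
| SP | $\mathsf F(t\cong u),\ \mathsf F(a:-(t\cdot p))$ | $\mathsf F(a:u\cdot p)$ |

*Logical rules:*

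| Rule | Principal part | Alternatives |
|---|---|---|
| AML | $\mathsf T(\forall x.\,x\trianglelefteq_p a)$ | $\mathsf T(c\trianglelefteq_p a)$ |
| AMR | $\mathsf F(\forall x.\,x\trianglelefteq_p a)$ | $[\mathsf F(b\trianglelefteq_p a)]^*$ |
| SCL | $\mathsf T(a:\boxdot\phi)$ | $\mathsf F(a\trianglelefteq_\phi c)\ \mid\ \mathsf F(c:-\phi)$ |
| SCR | $\mathsf F(a:\boxdot\phi)$ | $[\mathsf T(a\trianglelefteq_\phi b),\ \mathsf T(b:-\phi)]^*$ |
| KL | $\mathsf T\phi$ | $\mathsf T(b:\phi),\ \mathsf T(b:\boxdot\phi)$ |
| SKL | $\mathsf T\phi$ | $\mathsf F(c:-\phi)\ \mid\ \mathsf F(c:\boxdot{-\phi})$ |
| SKR | $\mathsf F\phi$ | $[\mathsf T(b:-\phi),\ \mathsf T(b:\boxdot{-\phi})]^*\ \mid\ \mathsf F(c:\phi)\ \mid\ \mathsf F(c:\boxdot\phi)$ |
| CR2 | $\mathsf T(a::(\phi_1,\dots,\phi_n/\phi))$ | $[\mathsf F\phi_1]^*\ \mid\ \cdots\ \mid\ [\mathsf F\phi_n]^*\ \mid\ [\mathsf T(a:\phi)]^*$ |
| CR1 | $\mathsf F(a::(\phi_1,\dots,\phi_n/\phi))$ | $[\mathsf T\phi_1,\dots,\mathsf T\phi_n,\ \mathsf F(a:\phi)]^*$ |

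*Auxiliary rules:*

| Rule | Principal part | Alternatives |
|---|---|---|
| NK | $\mathsf T(-\phi)$ | $\mathsf F\phi$ |
| KP | $\mathsf F(t\cong u),\ \mathsf F(-(t\cdot p))$ | $\mathsf F(u\cdot p)$ |

A sequent $S$ is *derivable*, written $\vdash S$, if it is the root of a finite tree of inferences whose leaves are inferences without premises. For a set $\Psi$ of assertions, $\Psi\vdash\alpha$ means that $\vdash\Gamma\to\alpha$ for some finite set $\Gamma\subseteq\Psi$. ■

These are the rules of [6, Definition 3.1], under the same names. We have left out the instances of EC and AC with a vacuous replacement, since they are instances of Ax. There are two real differences.

- In [6], the trust relation in AC is not required to concern the symbol of $\phi$. The rule is then unsound, because agents equally trusted on $p$ may disagree on another subject. Restricting the rule only strengthens completeness.
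- In [6], the alternative of KL is displayed in starred form. However, item 15 in the proof of [6, Proposition 6.6] applies KL with the claim kept, as above. If sequents are pairs of sets, our KL is the instance of the starred rule in which $\mathsf T\phi$ also belongs to the context.

Two properties of the logical rules can be read off the table.

**(R1)** The members of each alternative have lower level than the principal assertion.

**(R2)** A rule with a starred alternative is the only logical rule for its principal assertion, and $c$ does not occur in a starred alternative.

**Example 3.2** Any sequent containing $\mathsf T(a:\boxdot\psi)$ and $\mathsf F(a:\boxdot\psi)$ is derivable: working upwards, use SCR, then SCL with the new variable as $c$, and then Ax. To derive $\phi\to\phi$, use KL with a fresh $b_1$, and then SKR with $c=b_1$ and a fresh $b_2$. The second and third premises follow from Ax and the preceding remark. The first still contains $\mathsf T\phi$, so SKL with $c=b_2$ applies to it, and both resulting premises follow in the same way. ■

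## 4 The Semantics

In this section, we recall the semantics and prove the equivalence on which both soundness and completeness rest.

**Definition 4.1** An *interpretation structure* $I$ consists of non-empty sets $D_A$ of agents and $D_T$ of time points, an equivalence relation $\cong^I$ on $D_T$, a preorder $\trianglelefteq^I_p$ on $D_A$ for each $p\in P$, and a map $V:P\times D_A\times D_T\to\{0,\frac12,1\}$ such that:

- **(V1)** if $V(p,d,n)=1$ and $m\not\cong^I n$, then $V(p,d,m)=0$;
- **(V2)** if $m\cong^I n$, then $V(p,d,m)=V(p,d,n)$;
- **(V3)** if $d\trianglelefteq^I_p e$ and $e\trianglelefteq^I_p d$, then $V(p,d,n)=V(p,e,n)$.

An *assignment* $\rho$ maps $X_A$ to $D_A$ and $X_T$ to $D_T$. Given $I$ and $\rho$, an agent $d$ *states* $t\cdot p$ if $V(p,d,\rho(t))=1$, and *states* $-(t\cdot p)$ if this value is $0$. It *admits* $\phi$ if no $e$ with $d\trianglelefteq^I_\phi e$ states $-\phi$. It *backs* $\phi$ if it both states and admits $\phi$. Satisfaction is defined by:

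- $I\rho\Vdash t\cong u$ iff $\rho(t)\cong^I\rho(u)$;
- $I\rho\Vdash a\trianglelefteq_p a'$ iff $\rho(a)\trianglelefteq^I_p\rho(a')$;
- $I\rho\Vdash a:\phi$ iff $\rho(a)$ states $\phi$;
- $I\rho\Vdash\forall x.\,x\trianglelefteq_p a$ iff $d\trianglelefteq^I_p\rho(a)$ for all $d\in D_A$;
- $I\rho\Vdash a:\boxdot\phi$ iff $\rho(a)$ admits $\phi$;
- $I\rho\Vdash\phi$ iff some agent backs $\phi$ and no agent backs $-\phi$;
- $I\rho\Vdash a::(\phi_1,\dots,\phi_n/\phi)$ iff $I\rho\nVdash\phi_i$ for some $i$, or $I\rho\Vdash a:\phi$. ■

This is [6, Definition 4.1], with quantification over agents in place of quantification over assignments varying at a variable $b$. In the clause for $a:\boxdot\phi$ we take that variable to differ from $a$, as [6, Example 2.3] requires.

**Definition 4.2** We say that $\mathsf T\alpha$ *holds* in $I\rho$ if $I\rho\Vdash\alpha$, and that $\mathsf F\alpha$ *holds* if $I\rho\nVdash\alpha$. A set or multiset of signed assertions holds if all its members do. A *countermodel* of a sequent is a pair $I\rho$ in which all its signed assertions hold, and the sequent is *valid* if it has no countermodel. We write $\Psi\vDash\alpha$ if every $I\rho$ satisfying all of $\Psi$ satisfies $\alpha$. ■

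In the next statement, elements of $D_A$ are put in place of the letters $b$ and $c$ and denote themselves.

**Proposition 4.3** *A signed assertion $\sigma$ of positive level holds in $I\rho$ if and only if, for every logical rule with principal part $\sigma$ and every $c\in D_A$, some alternative of the rule holds in $I\rho$ for some $b\in D_A$.*

**Proof:** The condition reads each row of the table with "for all $c$ there is $b$" in front, "or" for a bar and "and" for a comma.

Read in this way, AML, SCL and CR2 are the satisfaction clauses for $\forall x.\,x\trianglelefteq_p a$, for $a:\boxdot\phi$ and for derived evidence. The rows AMR, SCR and CR1 are their negations.

The row KL says that some agent backs $\phi$, and SKL says that no agent backs $-\phi$. Together they are the clause for $\phi$. Finally, as its first alternative does not depend on $c$, SKR says that some agent backs $-\phi$ or no agent backs $\phi$. This is the negation of that clause. QED

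## 5 Soundness

In this section, we use the forward direction of Proposition 4.3.

**Proposition 5.1** *Every sequent derivable in the calculus of Definition 3.1 is valid. Consequently, $\Psi\vdash\alpha$ implies $\Psi\vDash\alpha$.*

**Proof:** By induction on derivations, it suffices to show that if the conclusion of an inference holds in $I\rho$, then some alternative holds, possibly after changing $\rho(b)$. Since $b$ is fresh, this change does not affect the conclusion, so the corresponding premise has a countermodel.

For a logical rule, apply Proposition 4.3 to the agent $\rho(c)$, or to any agent if $c$ does not occur.

The principal part of an atomic rule without alternatives never holds. This is clear for Ax. For the others it follows because $\cong^I$ is an equivalence relation, each $\trianglelefteq^I_p$ is a preorder, and (V2) and (V3) hold. One of the alternatives of Cut always holds. For NS, no agent states both $\phi$ and $-\phi$. The rule SP is the contrapositive of (V1).

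For NK, if $-\phi$ is satisfied then some agent backs $-\phi$, so $\phi$ is not satisfied.

For KP, let $\rho(t)\not\cong^I\rho(u)$. By (V1), whoever states $u\cdot p$ states $-(t\cdot p)$, and whoever states $t\cdot p$ states $-(u\cdot p)$. Hence whoever backs $u\cdot p$ backs $-(t\cdot p)$, and whoever backs $t\cdot p$ backs $-(u\cdot p)$. So if $u\cdot p$ were satisfied, $-(t\cdot p)$ would be too, contrary to the principal part. QED

## 6 Completeness

In this section, we extend an underivable sequent to a set closed under the rules, and then use the backward direction of Proposition 4.3.

We may assume that the language is countable. Indeed, given an underivable sequent, shrink $P$, $X_T$ and $X_A$ to countable sets as in Definition 2.1 that contain its symbols. The sequent remains underivable. A countermodel over the smaller language extends to the original one: give each remaining propositional symbol the identity as its preorder and the constant value $\frac12$, and assign the remaining variables arbitrarily.

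**Definition 6.1** A *task* is an atomic or logical rule in which all schematic letters of the principal part and the alternatives, except $b$, have been instantiated. A set $H$ of signed assertions is *closed* if, whenever it contains all members of the principal part of a task, it contains all members of some alternative of that task, for some $b\in X_A$. ■

In particular, a closed set never contains the principal part of a task without alternatives.

**Proposition 6.2** *Every underivable sequent is contained in a closed set.*

**Proof:** List the tasks as $r_0,r_1,\dots$, with each task occurring infinitely often. Starting from the given sequent $S_0$, define underivable sequents $S_i$ as follows. If $S_i$ contains the principal part of $r_i$, choose a fresh $b$ and let $S_{i+1}$ be an underivable premise of the resulting inference with conclusion $S_i$. There is one, since otherwise $S_i$ would be derivable. If $S_i$ does not contain the principal part, let $S_{i+1}=S_i$. Let $H$ be the set of signed assertions that occur in some $S_i$.

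Consider a task $r$ whose principal part $\Pi$ has all its members in $H$.

Suppose first that these members belong to every $S_i$ from some point on. Then $r$ is applied at a later step, which puts one of its alternatives into $H$. Multiplicities cause no difficulty: $\Pi$ can repeat a member only in degenerate instances of ET, AT and AC, and these contain a pair $\mathsf T\beta,\mathsf F\beta$, which no underivable sequent does.

Otherwise, some $\sigma\in\Pi$ is deleted at some step. That step puts into $H$ a starred alternative of a logical rule for $\sigma$. Since $\sigma$ has positive level, $r$ is also a logical rule for $\sigma$. By (R2), the starred alternative is an alternative of $r$. QED

**Proposition 6.3** *Every closed set $H$ holds in some $I\rho$.*

**Proof:** By closure under Cut and Ax, for each atom $\beta$ exactly one of $\mathsf T\beta$ and $\mathsf F\beta$ is in $H$. Call $\beta$ *accepted* in the first case. Take $D_A=X_A$ and $D_T=X_T$, and let $\rho$ be the identity. Let $\cong^I$ and $\trianglelefteq^I_p$ relate exactly the pairs whose atoms are accepted, and put
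$$
V(p,a,t)=\begin{cases}1&\text{if } a:t\cdot p\text{ is accepted},\\ 0&\text{if } a:-(t\cdot p)\text{ is accepted},\\ \frac12&\text{otherwise.}\end{cases}
$$
The first two cases exclude each other by NS. Closure under ER, ES and ET makes $\cong^I$ an equivalence relation, and closure under AR and AT makes each $\trianglelefteq^I_p$ a preorder. By SP, if $a:u\cdot p$ is accepted and $t\cong u$ is not, then $a:-(t\cdot p)$ is accepted, which is (V1). The rules EC and AC, each used in both directions, give (V2) and (V3). So $I$ is an interpretation structure, and by construction the signed atoms of $H$ hold in $I\rho$.

We continue by induction on the level. Let $\sigma\in H$ have positive level. For every logical rule for $\sigma$ and every $c\in D_A=X_A$, closure gives an alternative contained in $H$, for some $b\in D_A$. This alternative holds by (R1) and the induction hypothesis. By Proposition 4.3, $\sigma$ holds. QED

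The main theorem now follows, both for sequents and for assertions.

**Proposition 6.4** *A sequent is valid if and only if it is derivable in the calculus of Definition 3.1. For every finite set $\Gamma$ of assertions and every assertion $\alpha$, we have $\Gamma\vDash\alpha$ if and only if $\Gamma\vdash\alpha$.*

**Proof:** An underivable sequent has a countermodel by Propositions 6.2 and 6.3. If $\Gamma\vDash\alpha$, then $\Gamma\to\alpha$ is valid and hence derivable. The converses are Proposition 5.1. QED

The argument applies verbatim to the calculus without NK and KP, so these two rules are redundant.

## 7 The Case of the Literal Rule KL

This section is not needed for Proposition 6.4. It shows why KL had to be corrected and what can be proved without the correction.

Write $\vdash^*$ for derivability in the calculus of Definition 3.1 with the alternative of KL starred. When $P$ has one element, the restriction on AC is vacuous, and this is exactly the calculus displayed in [6]. The proof of Proposition 5.1 does not depend on the stars, so $\vdash^*$ is sound. But (R2) now fails, because KL deletes a claim that SKL may still need.

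**Proposition 7.1** *For every claim $\phi$, the valid sequent $\phi\to\phi$ is not $\vdash^*$-derivable.*

**Proof:** Call a sequent *stuck* if it is $\mathsf T\phi,S$, where each member of $S$ has one of the forms
$$
\mathsf T(t\cong u),\qquad \mathsf T(a\trianglelefteq_p a'),\qquad \mathsf F(a:\psi),\qquad \mathsf F\psi
$$
with $\psi$ a claim. The sequent $\phi\to\phi$ is stuck. We show that every inference with a stuck conclusion has a premise that is stuck or invalid. By soundness and induction on derivations, no stuck sequent is then derivable.

Only Cut, NK, SKL, SKR and KL can have their principal part in a stuck sequent. One premise of Cut is stuck, and so are the premise of NK, the first premise of SKL and the second premise of SKR.

The premise of the starred KL is $S,\mathsf T(b:\phi),\mathsf T(b:\boxdot\phi)$, with $b$ absent from $S$. Take a single time point $n$, the agents $D_A=\{0,\frac12,1\}$, the identity for every preorder, and $V(p,d,n)=d$. Agent $1$ backs every positive claim and agent $0$ backs every negative claim, so no claim is satisfied. Assign to $b$ the agent that backs $\phi$. Assign to all other agent variables the agent $\frac12$, who states nothing. This is a countermodel of the premise. QED

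The sequent $\to\phi$ is invalid, so completeness also fails for assertions: $\phi\vDash\phi$ but $\phi\nvdash^*\phi$. Nevertheless, one spare copy of each assertion is always enough.

**Proposition 7.2** *Let $\Gamma\to\Delta$ be a sequent.*

1. *It is valid if and only if $\vdash^*\Gamma,\Gamma\to\Delta,\Delta$.*
2. *If no member of $\Gamma$ is a claim and no member of $\Delta$ is derived evidence, then it is valid if and only if $\vdash^*\Gamma\to\Delta$.*

**Proof:** In both parts, derivability implies validity by soundness.

(1) Suppose that the doubled sequent $S_0$ is not $\vdash^*$-derivable. Run the construction of Proposition 6.2 for $\vdash^*$, but skip the KL task for $\mathsf T\phi$ unless $S_i$ has at least two copies of $\mathsf T\phi$. The last copy is then never deleted, so the proof of closure is unchanged for all tasks other than KL.

Let $\mathsf T\phi\in H$, and suppose that its KL task is never applied, so that no copy of $\mathsf T\phi$ is deleted. If $\mathsf T\phi$ occurs in $S_0$, it occurs there at least twice. If not, it is produced by CR1 from a signed assertion of level 3. By (R1), that assertion comes from $S_0$ and so has at least two copies there. Its CR1 task recurs and deletes one copy at a time, so it is applied at least twice. In either case, $S_i$ has at least two copies of $\mathsf T\phi$ from some point on, and the KL task is applied after all.

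Thus $H$ is closed, and Proposition 6.3 gives a countermodel of $\Gamma\to\Delta$.

(2) If the sequent is valid, it has a derivation by Proposition 6.4. Going upwards, only CR1 introduces a claim signed $\mathsf T$, and no rule introduces derived evidence. So this derivation uses neither CR1 nor KL, and it is a $\vdash^*$-derivation. QED

The end sequents of the running example and the case study in [6] satisfy the hypothesis of part 2. The defect in KL therefore does not affect them.

## 8 Related Work

In this section, we compare the proof with its sources.

The closest work is that of Rasga, Sernadas, Karafili and Viganò [6], which contains the only earlier completeness argument for this calculus that we know of. The logic, the calculus and the statement of the theorem are theirs, as is the way a structure is read off the atoms in Proposition 6.3. The main difference is the treatment of compound assertions. They examine these three times: for soundness, for the model of a Hintikka pair, and for the passage from a branch to a Hintikka pair [6, Propositions 5.2, 6.2 and 6.6]. Here Proposition 4.3 replaces the first two examinations, and the third reduces to (R2). Moreover, their argument needs finite exhausted branches, whereas our sequence need not stop. The later *Event-Based Time-Stamped Claim Logic* [5] is a different logic, presented by a Hilbert calculus.

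Building a model from a *saturated set* goes back to Hintikka [2]. Signed formulas, the uniform treatment of rules and the step-by-step extension of a consistent set to a saturated one are taken from Smullyan [7]. Negri [4] proves completeness of labelled modal calculi by extracting countermodels from failed proof searches. We claim no novelty for this general method. What we add is the observation that, for this logic, the rules themselves can serve both as saturation conditions and as satisfaction clauses, together with the results of Section 7.

The *abstract completeness theorem* of Blanchette, Popescu and Traytel [1] isolates fair enumeration and persistence of rules as the core of such arguments. Our list of tasks is a fair enumeration, and (R2) plays a role similar to persistence. Unlike them, we construct no infinite derivation tree, and we do not invoke their theorem.

Repeating the principal formula in a premise in order to dispense with *contraction* is a device of Kleene [3]. Proposition 7.1 shows that KL needs it.

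## 9 Concluding Remarks and Future Work

We proved soundness and completeness for the calculus of Time-Stamped Claim Logic with AC restricted to its subject and KL keeping its claim. For the literal KL, we showed that completeness fails and that it is restored by duplicating the sequent.

The main proof uses only three facts about the logical rules: (R1), (R2) and Proposition 4.3. This should make it easy to mechanize and to adapt to further kinds of assertions. The countermodels it produces have infinitely many agents, so the question of decidability raised in [6] calls for a separate argument.
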